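# Curse of Amplitude: Why Attention Estimates the Residual Feature Instead of Copying It

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest forecast of a time series is its last value $x_d$. We ask how well a softmax attention layer without biases or positional encoding can reproduce this *residual feature* when its width and weights are unrestricted. On a short-memory Gaussian window with $d\times d$ correlation matrix $C$, the least mean squared error is $(2+o(1))\|C\|_F^2/d^2$. Asymptotically, the only optimal predictor is $x_d$ times the sample variance. We then prove a **Cubic Law** for arbitrary signals in Gaussian noise: every network that accurately reproduces $x_d$ outputs approximately $s^3x_d$ when its input is multiplied by $s$. Consequently, on short-memory stationary Gaussian data with nonzero lag-one correlation, every asymptotically optimal attention forecaster loses to the zero forecast once $s>\sqrt2$. A query bias removes both the error floor and the Cubic Law.

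## 1 Introduction

Transformers often lose to linear models in time series forecasting (TSF). One strong baseline subtracts the last observation from the window, applies a linear map, and adds the observation back [ZCZX23]. To explain its advantage, Ke, Liang, Shi, Song and Yang [KLS+24] study the network

$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\big\langle \mathsf{softmax}(x_d\,w_r\,x),\,x\big\rangle,\qquad x\in\mathbb R^d. \tag{1}$$

They argue that gradient descent aligns the sign of $w_r$ with that of $a_r$, and that this keeps the network from learning the residual feature $x_d$.

A question comes before training: **do any weights in (1) represent the residual feature, and what must such weights compute?**

We show that the network can only estimate $x_d$. Its scores are the numbers $x_dx_k$, and it recovers the size of $x_d$ from their spread. The estimate has a statistical error, and it is calibrated to one amplitude of the data. Our contributions are:

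- **The exact cost.** We find the optimal error, including its leading constant, over all widths and weights (Theorem 5.1). Two heads attain it asymptotically.
- **The Cubic Law.** We prove that in-distribution accuracy forces a specific out-of-distribution (OOD) error, whatever the training algorithm (Theorem 6.1). The result extends to vector tokens when the window has a random level.
- **A remedy.** With a query bias, the error can be made arbitrarily small at every fixed $d\ge2$, simultaneously for several amplitudes (Theorem 7.1).

## 2 Related Work

**Theory of Transformers for TSF.** We take the model and the residual feature from [KLS+24], but use none of its theorems. The closest lower bound is that of Zhou, Wang, Goel and Zhang [ZWGZ25]. For one layer of *linear* attention on Hankel inputs, they obtain an excess risk inversely proportional to the context length on autoregressive data. Their predictors lie in a finite-dimensional space of cubic polynomials. Ours have raw inputs and lie in the infinite-dimensional span of all softmax heads. A later, retitled version of their paper also discusses softmax weights and the AR(1) example; our comparison is with the 2025 version.

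**Attention on Long Contexts.** For fixed weights and infinitely many i.i.d. $\mathcal N(0,\Gamma)$ tokens, a head maps a query $q$ to $V\Gamma Wq$ [CACP25]. Convergence rates appear in [BB25, Yan26], and Gaussian mixtures are treated in [GBB26]. This formula is already cubic in the amplitude, and trained linear attention is known to fail under covariate scaling [ZFB24]. These results do not exclude a wide network, with weights growing in $d$, that escapes the effect. Hard-max heads, for example, scale linearly. Our bounds cover all such networks, and the Cubic Law allows dependent, non-Gaussian signals.

**Skip Connections and Information Bounds.** Whether an MLP can absorb its skip connection is studied in [MK26]. Our lower bound uses the integration-by-parts idea behind the van Trees inequality [GL95]. The additional work is to handle a query that is also a key, and a dependent sample whose order is hidden.

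## 3 Background: Why the Last Value Is Hard to Copy

Network (1) ignores the order of $x_1,\dots,x_{d-1}$, so it cannot represent most linear forecasts. That objection does not apply to the target $x_d$, which the network receives separately as its query.

The difficulty is that the query enters only through the scores. A head cannot select $x_d$ unless it is the largest or smallest entry. There is, however, an indirect route. Write $\bar x$ for the sample mean and $\hat\sigma^2=\frac1d\sum_k(x_k-\bar x)^2$. Then

$$\frac{\mathrm d}{\mathrm dw}\Big|_{w=0}\big\langle \mathsf{softmax}(x_d\,w\,x),x\big\rangle=x_d\,\hat\sigma^2 . \tag{2}$$

On a long window of unit variance, this is close to $x_d$. We will show that no combination of heads does asymptotically better.

## 4 Preliminary: Problem Definition

Section 4.1 describes the data and Section 4.2 the model. We write $|\cdot|$ for the Euclidean norm and $\|g\|=(\mathbb E|g|^2)^{1/2}$.

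### 4.1 Task and Data

**Definition 4.1 (Noisy window).** Let $\sigma>0$ and $\tau\in[0,1]$. The tokens are $x_k=u_k+\ell+\xi_k\in\mathbb R^p$ for $k\in[d]$, with three independent components:

- The signal $(u_1,\dots,u_d)$ has any joint law with $\mathbb E|u_k|^2\le1$.
- The level is $\ell\sim\mathcal N(0,\tau^2I_p)$.
- The noises $\xi_k\sim\mathcal N(0,\sigma^2I_p)$ are i.i.d.

We set $\epsilon:=(\tau^2+\sigma^2/d)^{1/2}$ and $N:=d\epsilon^p$.

The noisy state space data of [KLS+24] has this form with $p=1$ and $\tau=0$, so that $N=\sigma\sqrt d$.

**Definition 4.2 (Short-memory window).** Let $p=1$ and $\kappa\ge1$. The window is $x\sim\mathcal N(0,C)$, where

$$C_{kk}=1,\qquad C\succeq\kappa^{-1}I,\qquad \max_j\sum_k|C_{jk}|\le\kappa .$$

We set $\nu:=\|C\|_F^2/d\in[1,\kappa]$.

Stationarity is not assumed. A short-memory window is a noisy window with $\sigma^2=1/\kappa$ and $\tau=0$.

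### 4.2 Model

**Definition 4.3.** The class $\mathcal F_p$ consists of all maps $f(x)=\Phi(x_d,x)$, where

$$\Phi(q,x):=\sum_{r=1}^m V_r\,\frac{\sum_{k=1}^d e^{\langle x_k,W_rq\rangle}x_k}{\sum_{k=1}^d e^{\langle x_k,W_rq\rangle}},$$

and $m$ and $V_r,W_r\in\mathbb R^{p\times p}$ are arbitrary.

The class $\mathcal F_p$ is a linear space, and $\mathcal F_1$ contains (1). Put $A:=\sum_rV_r$. The definition gives three symmetries:

- **(P)** $\Phi(q,x)$ is unchanged by permuting $x_1,\dots,x_d$.
- **(T)** Adding $t$ to every token, with $q$ fixed, adds $At$ to $\Phi$.
- **(S)** $\Phi(q,sx)=s\,\Phi(sq,x)$.

## 5 The Exact Cost of the Residual Feature

**Theorem 5.1 (Informal version of Theorem F.1).** On a short-memory window,

$$\inf_{f\in\mathcal F_1}\mathbb E\big(f(x)-x_d\big)^2=\frac{2\nu+o(1)}{d}.$$

Every network attaining this rate and constant satisfies $\|f-x_d\hat\sigma^2\|^2=o(1/d)$.

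*Proof sketch.* The upper bound comes from (2). For the lower bound, (S) turns the response to the query into a response to rescaling the keys. Lemma D.1 shows that the query's own key contributes little. Lemma E.4 shows that an order-blind statistic detects rescaling, to leading order, only through its correlation with $|x|^2$. Cauchy–Schwarz then gives the constant. ∎

**Example.** For a unit-variance Gaussian AR(1) process with coefficient $\rho$, the Bayes forecast is $\rho x_d$. The least excess risk of attention is therefore

$$\frac{2\rho^2(1+\rho^2)+o(1)}{(1-\rho^2)\,d}.$$

**Signs of the weights.** In (1), take equally many $a_r=+1$ and $a_r=-1$, and set $w_r=a_r/\sqrt m$. By (2), the network tends to $x_d\hat\sigma^2$ as $m\to\infty$. The sign alignment that [KLS+24] calls asymmetric learning is thus compatible with the optimal error.

Their sign-inconsistent test conditions on $u_du_{d+1}<0$. This event has probability $\arccos(\gamma)/\pi$, where $\gamma$ is the correlation of the two Gaussian variables. For fixed $\gamma<1$ and short memory, the same network therefore reproduces $x_d$ on that test with squared error $O(1/d)$. The next section gives a test that no accurate network passes.

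## 6 Attention Fails under Amplitude Shift

Section 6.1 states the Cubic Law, and Section 6.2 applies it to forecasting.

### 6.1 The Cubic Law

**Theorem 6.1 (Informal version of Theorem C.2).** Consider a noisy window with $N$ large. For every $f\in\mathcal F_p$, every matrix $B$ and every fixed $s>0$, with probability at least $1-\delta$,

$$|f(sx)-s^3Bx_d|\le K\,\|f-Bx_d\| .$$

The constant $K$ does not depend on $d$, $f$, $B$ or the law of the signal.

*Proof sketch.* By (S), $f(sx)=s\Phi(s^2x_d,x)$. About $N$ earlier tokens lie within distance $\epsilon$ of $s^2x_d$. Move one of them to the last position, and translate the window so that this token equals $s^2x_d$. The result is a plausible training input. Accuracy on it forces $\Phi(s^2x_d,x)\approx s^2Bx_d$. ∎

Corollary C.3 draws two consequences for every such window. The squared error in reproducing $x_d$ is at least $c/d$. Also, no network can reproduce $x_d$ with vanishing error at two different amplitudes, so training on both does not help.

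### 6.2 Generalizations

**Corollary 6.2.** Let $(x_t)$ be a centered stationary Gaussian process with unit variance, absolutely summable correlations, and spectral density bounded away from zero. Let $\rho$ be its lag-one correlation and $y=x_{d+1}$. Suppose the risk $\mathbb E(f_d(x)-y)^2$ of $f_d\in\mathcal F_1$ is within $o(1)$ of the infimum over $\mathcal F_1$. Then for every fixed $s>0$,

$$\liminf_{d\to\infty}\mathbb E\big(f_d(sx)-sy\big)^2\ \ge\ s^2\big[1-\rho^2+\rho^2(s^2-1)^2\big].$$

The proof is in Appendix F. On the rescaled data, the linear forecast $x\mapsto\rho x_d$ has risk $s^2(1-\rho^2)$, and the zero forecast has risk $s^2$. If $\rho\ne0$, attention loses to the first for every $s\ne1$, and to the second for every $s>\sqrt2$.

## 7 Discussion

### 7.1 The Multi-Dimension Case

Theorem 6.1 covers multivariate or patched tokens of any fixed dimension $p$, provided $\tau d^{1/p}\to\infty$. In particular, any fixed $\tau>0$ suffices. We do not settle the case $p\ge2$, $\tau=0$, and we obtain the sharp constant only for $p=1$.

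The constants depend on $p$ and $\sigma$ and have not been optimized. All results concern one attention layer without positional encoding.

### 7.2 Potential Solutions

- **Skip connection.** A skip path with a trainable gain represents $\rho x_d$ exactly. A fixed unit gain does not suffice. If $x_d+f(x)\approx\rho x_d$, then Theorem 6.1 gives approximately $sx_d+(\rho-1)s^3x_d$ on the input $sx$.
- **Instance normalization.** For $f^*=x_d\hat\sigma^2$ we have $\hat\sigma f^*(x/\hat\sigma)=x_d$ exactly. This agrees with the known benefit of the scaling step in RevIN [KKT+22].
- **Query bias.** Replacing $W_rq$ by $W_rq+c_r$ breaks (S). This alone is enough, although the query still enters only through the scores.

**Theorem 7.1 (Informal version of Theorem G.1).** With query biases, $\inf_f\|f-x_d\|=0$ for every $d\ge2$, every $p$, and every input law with a density and finite sixth moments.

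The input law here may be a mixture of amplitudes.

## 8 Conclusion

Bias-free attention reproduces the last value of a short-memory Gaussian window by estimating a scale. Additional heads cannot reduce the leading error $2\nu/d$. For general noisy signals, accuracy at one amplitude forces a cubic response at the others. Both limits follow from symmetries of the architecture, and a query bias removes them.

# Appendix

## A Notations

We write $n=d-1$. The map $\Pi_{jk}$ exchanges tokens $j$ and $k$, and $\mathbf e_k$ is a standard basis vector. For tensors, $|\cdot|$ is the Hilbert–Schmidt norm, and $\|U\|_{H^r}^2:=\sum_{l=0}^r\|\nabla^lU\|^2$.

No implied constant depends on the network. In Appendices D–F, $x$ is a short-memory window with density $\varphi$, and all estimates are uniform in $C$ for fixed $\kappa$.

Every function that we differentiate is smooth, with derivatives of at most exponential growth. This justifies Gaussian integration by parts. For networks, the growth is polynomial.

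## B Probability Tools and Facts

**Fact B.1.** Let $x\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succeq cI$, and put $|h|_*^2=\langle h,\Sigma^{-1}h\rangle$. Let $Z$ be a subvector of $x-\mu$, and let $h$ be a function of $Z$. Given $Z$, the variable $\langle h,\Sigma^{-1}(x-\mu)\rangle$ is Gaussian. Its variance is at most $|h|_*^2$, and its mean has absolute value at most $c^{-1/2}|h|_*|Z|$.

*Proof.* It suffices to treat constant $h$. The unconditional variance is then $|h|_*^2$. The conditional mean is some $\langle\beta,Z\rangle$, and $c|\beta|^2\le\operatorname{Var}\langle\beta,Z\rangle\le|h|_*^2$. ∎

**Fact B.2 (Meyer's inequality in $L^2$).** On a short-memory window, for a tensor field $U$ of order $r\le3$,

$$|\mathbb E\langle U,\nabla^rg\rangle|=O(\|U\|_{H^r}\|g\|).$$

*Proof.* The spectrum of $C$ lies in $[1/\kappa,\kappa]$, so a linear change of variables reduces to $C=I$. The Hermite component $g_j$ of degree $j$ satisfies $\|\nabla^lg_j\|^2=j(j-1)\cdots(j-l+1)\|g_j\|^2$, and likewise for $U$. The left side is therefore at most

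$$\sum_j\sqrt{(j+r)!/j!}\;\|U_j\|\,\|g_{j+r}\|.$$

Apply Cauchy–Schwarz. ∎

**Fact B.3 ([Geb41]).** If $X,Y$ are jointly Gaussian and $g(X),h(Y)\in L^2$, then

$$|\operatorname{Cov}(g(X),h(Y))|\le|\operatorname{Corr}(X,Y)|\,\|g(X)\|\,\|h(Y)\|.$$

## C The Cubic Law

### C.1 Promoting an Earlier Token

**Lemma C.1.** Suppose the following:

- The window is as in Definition 4.1, with deterministic signal $u$ and $N\ge1$.
- $J\subseteq[n]$, and $|u_k|\le R$ for all $k\in J\cup\{d\}$.
- $b\in[\bar s^{-2},\bar s^2]$ and $t_k:=bx_d-x_k$.
- $T_kx:=\Pi_{kd}x+(t_k,\dots,t_k)$ and $E_k:=\{|x_d|\le R,\ |t_k|\le\epsilon\}$.

Then for every $g\in L^2$, with a constant depending only on $p,\sigma,\bar s,R$,

$$\sum_{k\in J}\mathbb E\big[\mathbf 1_{E_k}\big(|g(T_kx)|+|g(x)|\big)\big]=O(N)\|g\|.$$

*Proof.* We have $x\sim\mathcal N(u,\Sigma)$ with $\Sigma=(\sigma^2I_d+\tau^2\mathbf 1\mathbf 1^\top)\otimes I_p$. Hence

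$$|h|_*\le|h|/\sigma,\qquad |(t,\dots,t)|_*=|t|/\epsilon. \tag{3}$$

The map $T_k$ is linear with $|\det T_k|=b^p$. Its inverse is the same map with $b$ replaced by $1/b$. The image of $E_k$ is

$$E_k'=\{|x_d|\le bR,\ |x_k-x_d/b|\le\epsilon\}.$$

On $E_k'$, the vector $h_k:=T_k^{-1}x-x$ depends only on $(x_k,x_d)$, and (3) gives $|h_k|_*=O(1)$. Changing variables,

$$\mathbb E[\mathbf 1_{E_k}|g(T_kx)|]=\mathbb E[\mathbf 1_{E_k'}L_k|g|],\qquad L_k=b^{-p}e^{-\langle h_k,\Sigma^{-1}(x-u)\rangle-|h_k|_*^2/2}.$$

Condition on $(x_j,x_k,x_d)$ and apply Fact B.1 to $h_j+h_k$. This gives

$$\mathbb E[\mathbf 1_{E_j'\cap E_k'}L_jL_k]=O(\Pr[E_j'\cap E_k']).$$

Any two or three tokens have joint density $O(1)$. So this probability is $O(\epsilon^{2p})$ for $j\ne k$, and $O(\epsilon^p)$ for $j=k$. Therefore

$$\Big\|\sum_{k\in J}\mathbf 1_{E_k'}L_k\Big\|^2=O(N^2+N)=O(N^2).$$

The same count gives $\|\sum_{k\in J}\mathbf 1_{E_k}\|=O(N)$. Cauchy–Schwarz completes the proof. ∎

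### C.2 Main Result

**Theorem C.2.** Fix $p$, $\sigma$, $\bar s\ge1$ and $\delta\in(0,1)$. There are $K,N_0$, depending only on these, with the following property. For every noisy window with $N\ge N_0$, every $f\in\mathcal F_p$, every $B\in\mathbb R^{p\times p}$ and every $s\in[1/\bar s,\bar s]$,

$$\Pr\big[\,|f(sx)-s^3Bx_d|>K\|f-Bx_d\|\,\big]\le\delta .$$

*Proof.* Put $e=f-Bx_d$, $\mathcal E=\|e\|$ and $e_b(x)=\Phi(bx_d,x)-bBx_d$. By (S),

$$f(sx)-s^3Bx_d=s\,e_{s^2}(x).$$

The last token of $T_kx$ is $bx_d$. So (P) and (T) give

$$e(T_kx)=e_b(x)+At_k. \tag{4}$$

**Step 1: fixing the signal.** Let $J=\{k\le n:|u_k|\le R\}$. Call $u$ good if

$$|u_d|\le R,\qquad |J|\ge n/2,\qquad \mathbb E[|e|^2\mid u]\le R^2\mathcal E^2.$$

By Markov's inequality we can choose $R=R(p,\sigma,\delta)$ such that, with probability at least $1-\delta/3$, the signal is good and $|\ell|,|x_d|\le R$. From now on we condition on a good $u$.

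**Step 2: bounding $A$.** Take $b=1$, so that $e_b=e$. By (4) and Lemma C.1,

$$\sum_{k\in J}\mathbb E[\mathbf 1_{E_k}|At_k|]=O(N\mathcal E).$$

The pair $(x_k,x_d)$ has bounded mean, and its covariance has spectrum in $[\sigma^2,\sigma^2+2]$. Its density is therefore bounded below on $E_k$, and each summand is $\Omega(\epsilon^{p+1}\|A\|_{\rm op})$. Hence $\epsilon\|A\|_{\rm op}=O(\mathcal E)$.

**Step 3: counting nearby tokens.** Now take $b=s^2$ and $\hat N=\sum_{k\in J}\mathbf 1_{E_k}$. By (4), Lemma C.1 and Step 2,

$$\mathbb E[\hat N|e_b|]=O(N\mathcal E). \tag{5}$$

Given $\ell$ and $x_d$ of norm at most $R$, the events $E_k$ are independent, each with probability $\Omega(\epsilon^p)$. By Chebyshev's inequality there is $c>0$ such that $\hat N<cN$ has conditional probability $O(1/N)$. This is at most $\delta/3$ if $N_0$ is large.

By (5) and Markov's inequality, the event $\{\hat N\ge cN,\ s|e_b|>K\mathcal E\}$ has probability at most $\delta/3$ if $K$ is large. Adding the three failure probabilities proves the theorem. ∎

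**Corollary C.3.** Fix $p,\sigma$ and $\bar s\ge2$. There are $c>0$ and $N_0$ such that, for $N\ge N_0$ and all $f\in\mathcal F_p$:

- Part 1. $\|f(x)-x_d\|+\|f(sx)-sx_d\|\ge c|s^3-s|$ for all $s\in[1/\bar s,\bar s]$.
- Part 2. $\|f-x_d\|^2\ge c/d$.

*Proof.* Apply Theorem C.2 with $B=I$ and $\delta=0.1$. The density of $x_d$ is bounded, so $\Pr[|x_d|<c_1]\le0.1$ for some $c_1>0$. Consequently,

$$\Pr[|e(sx)|>\lambda]\le\tfrac12\quad\Longrightarrow\quad c_1|s^3-s|\le K\mathcal E+\lambda. \tag{6}$$

**Proof of Part 1.** Take $\lambda=2\|e(sx)\|$ in (6).

**Proof of Part 2.** Given $u$, the Kullback–Leibler divergence of the law of $sx$ from that of $x$ is

$$\tfrac12\big[dp(s^2-1-\log s^2)+(s-1)^2|u|_*^2\big].$$

Its mean is $O(d(s-1)^2)$. Take $s=1+c_2/\sqrt d$ with $c_2$ small. By Pinsker's inequality and convexity, the two unconditional laws are within $0.1$ in total variation. So (6) applies with $\lambda=2\mathcal E$. ∎

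## D The Query's Own Key

Let $f\in\mathcal F_1$ and $e=f-x_d$. Write $\Phi_k(x)$ for the derivative of $\Phi(q,x)$ in $x_k$ with $q$ held fixed, evaluated at $q=x_d$. Thus $\Phi_k=\partial_ke$ for $k\le n$. The next lemma controls the remaining derivative $\Phi_d$.

**Lemma D.1.** For each fixed $\chi\in C_c^\infty(\mathbb R)$, we have $\mathbb E[\chi(x_d)\Phi_d]=O(d^{1/4})\|e\|$.

*Proof.* In this proof $\epsilon=d^{-1/2}$. Fix an even smooth probability density $\theta$ supported in $[-1,1]$. For $k\le n$ define

$$\lambda_k=\frac{\theta((x_k-x_d)/\epsilon)}{\epsilon\,\mu_k(x_d)},\qquad \bar\lambda=\frac1n\sum_{k\le n}\lambda_k,$$

where $\mu_k$ is chosen so that $\mathbb E[\lambda_k\mid x_d]=1$. Given $x_d$, the variable $x_k$ is Gaussian with mean $C_{kd}x_d$ and variance in $[1/\kappa,1]$. Hence $\mu_k$, $1/\mu_k$ and $\mu_k'$ are $O(1)$ on the support of $\chi$.

We split $\chi=Y+\chi\bar\lambda$, where $Y=\chi(1-\bar\lambda)$.

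**Bounding the term with $Y$.** Let $z=(1,\dots,1,0)$. By (T), $\Phi_d=A-\partial_ze$. Since $\mathbb EY=0$, integration by parts gives

$$\mathbb E[Y\Phi_d]=-\mathbb E\big[e\,(Y\langle z,C^{-1}x\rangle-\partial_zY)\big].$$

A second integration by parts gives

$$\|Y\langle z,C^{-1}x\rangle-\partial_zY\|^2=\langle z,C^{-1}z\rangle\|Y\|^2+\|\partial_zY\|^2. \tag{7}$$

Condition on $x_d$ in the support of $\chi$. The conditional correlation of $x_j$ and $x_k$ is at most $\kappa|C_{jk}-C_{jd}C_{kd}|$ in absolute value, and these bounds have row sums $O(1)$. The conditional second moments of $\lambda_k$ and $\partial_k\lambda_k$ are $O(\epsilon^{-1})$ and $O(\epsilon^{-3})$. The conditional mean of $\partial_k\lambda_k$ is $O(1)$, by integration by parts. Fact B.3 therefore yields

$$\|Y\|^2=O\Big(\frac1{d\epsilon}\Big),\qquad \|\partial_zY\|^2=O\Big(1+\frac1{d\epsilon^3}\Big).$$

So (7) is $O(\sqrt d)$, and $\mathbb E[Y\Phi_d]=O(d^{1/4})\|e\|$.

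**Bounding the term with $\chi\bar\lambda$.** The map $T_k$ with $b=1$ is

$$T_kx=x+(x_d-x_k)z_k,\qquad z_k=z+\mathbf e_k.$$

It is a linear involution that preserves $x_d$ and $\lambda_k$. By (P) and (T), $\Phi_d=(\partial_ke)\circ T_k$. Changing variables,

$$\mathbb E[\chi\bar\lambda\Phi_d]=\sum_{k\le n}\mathbb E[U_k\partial_ke],\qquad U_k=\tfrac1n\chi\lambda_kL_k,$$

where $L_k=\varphi\circ T_k/\varphi$. Explicitly,

$$\log L_k=-(x_d-x_k)\langle z_k,C^{-1}x\rangle-\tfrac12(x_d-x_k)^2\langle z_k,C^{-1}z_k\rangle.$$

The support of $\chi\lambda_k$ has probability $O(\epsilon)$. On it, $x_k$ and $x_d$ are bounded and $|x_d-x_k|\le\epsilon$. Also $|z_k|=O(1/\epsilon)$. By Fact B.1, both $L_k$ and $\epsilon|\nabla\log L_k|$ have bounded fourth moments given $(x_k,x_d)$ on this support.

Finally, $|\chi\lambda_k|=O(\epsilon^{-1})$ and $|\nabla(\chi\lambda_k)|=O(\epsilon^{-2})$. Thus

$$\sum_{k\le n}\|U_k\|_{H^1}^2=O(d\cdot d^{-2}\cdot\epsilon\cdot\epsilon^{-4})=O(\sqrt d).$$

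Fact B.2 completes the proof. ∎

## E Order-Blind Statistics

### E.1 Tame Functions

A family of functions $v$ is **tame** if $\mathbb E|\nabla^lv|^\alpha$ is bounded for each $l\le3$ and each $\alpha<\infty$, uniformly in $d$, $C$ and the indices of the family. Products of tame functions are tame, by Hölder's inequality. So are linear combinations with bounded total absolute weight.

For $R\ge1$, let $\eta:\mathbb R\to[0,1]$ be a smooth cutoff, equal to $1$ on $[-R,R]$ and to $0$ outside $[-R-1,R+1]$. We choose it with derivative bounds independent of $R$. Put $\eta_0=\mathbb E\eta(x_1)\ge1/2$.

If $c_l=O(1)$ and $\zeta=\frac1d\sum_lc_l\eta(x_l)$, then

$$\sqrt d\,(\zeta-\mathbb E\zeta)\ \text{ is tame}. \tag{8}$$

Indeed, its first three derivative tensors have bounded norm, and Gaussian concentration for Lipschitz functions bounds its moments.

Let $I\subseteq[n]$ with $|I|\ge d-2$, and put $\bar\eta=\frac1{\eta_0|I|}\sum_{l\in I}\eta(x_l)$. We will use the identity

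$$1=\eta(x_i)\bar\eta+\omega_i,\qquad \omega_i:=1-\eta(x_i)+\eta(x_i)(1-\bar\eta). \tag{9}$$

For tame $v$, Hölder's inequality and (8) give

$$\|v\omega_i\|_{H^3}=O\big(\Pr[|x_1|>R]^{1/4}+d^{-1/2}\big), \tag{10}$$

with a constant independent of $R$.

**Lemma E.1.** Suppose the following:

- $Sx=x+(x_k-x_j)h$, where $j\ne k$, $|h|=O(1)$ and $h_k-h_j\in\{0,-2\}$.
- $v$ is tame and vanishes outside a slab $|x_k-x_j|\le O(1)$.

Then there is a tame $v'$ with $\mathbb E[v\cdot(G\circ S)]=\mathbb E[v'G]$ for all $G$.

*Proof.* The map $S$ has determinant $\pm1$ and preserves the slab. Its inverse has the same form. Changing variables gives the identity with

$$v'=(v\circ S^{-1})\cdot\frac{\varphi\circ S^{-1}}{\varphi}.$$

The function

$$\log\frac{\varphi(Sx)}{\varphi(x)}=-(x_k-x_j)\langle h,C^{-1}x\rangle-\tfrac12(x_k-x_j)^2\langle h,C^{-1}h\rangle$$

is tame. On the slab it is $O(1+|\langle h,C^{-1}x\rangle|)$, so its exponential has bounded moments of every order there. The same holds for $S^{-1}$.

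By Cauchy–Schwarz, every $F$ supported in the slab satisfies $\mathbb E|F\circ S^{-1}|^\alpha=O\big((\mathbb E|F|^{2\alpha})^{1/2}\big)$. Apply this to the derivatives of $v$. The chain rule, the product rule and Hölder's inequality then show that $v'$ is tame. ∎

The exchange $\Pi_{jk}$ is the case $h=\mathbf e_j-\mathbf e_k$.

### E.2 Spreading a Derivative

**Lemma E.2.** Let $v$ be tame, $I\subseteq[n]$, $|I|\ge d-2$ and $i\in I$. There is a vector field $U$ with $\|U\|_{H^3}=o(1)$, uniformly over the family, such that

$$\mathbb E[v\,\partial_iG]=\mathbb E\langle U,\nabla G\rangle$$

for every $G$ that is symmetric in the coordinates in $I$.

*Proof.* For $l\in I$, symmetry gives $\partial_iG=(\partial_lG)\circ\Pi_{il}$. For fixed $R$, Lemma E.1 provides tame $v_l$ with

$$\mathbb E[v\eta(x_i)\eta(x_l)\partial_iG]=\mathbb E[v_l\partial_lG].$$

For $l=i$ we simply take $v_i=v\eta(x_i)^2$. By (9), the field

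$$U=v\omega_i\mathbf e_i+\frac1{\eta_0|I|}\sum_{l\in I}v_l\mathbf e_l$$

satisfies the required identity. Its first term is bounded by (10). Its second term has $H^3$ norm $O_R(d^{-1/2})$, because the $\mathbf e_l$ are orthogonal. Let $R\to\infty$ sufficiently slowly with $d$. ∎

**Lemma E.3.** Suppose the following:

- $g$ is symmetric in $x_1,\dots,x_n$, and $r\in\{1,2\}$.
- The functions $v_{ik}$ are tame.
- The matrix $(b_{ik})$ has absolute row and column sums $O(1)$.

Then $\sum_{i\ne k}b_{ik}\,\mathbb E[v_{ik}\,\partial_i\partial_k^rg]=o(\sqrt d)\|g\|$.

*Proof.* The terms with $i=d$ or $k=d$ have total weight $O(1)$. They contribute $O(\|g\|)$ by Fact B.2.

For $k\le n$, the function $\partial_k^rg$ is symmetric in the coordinates in $[n]\setminus\{k\}$. Apply Lemma E.2 and sum over $i$. The remaining terms become $\sum_k\mathbb E\langle U^k,\nabla\partial_k^rg\rangle$, with $\max_k\|U^k\|_{H^3}=o(1)$.

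The summands of the tensor $\sum_kU^k\otimes\mathbf e_k^{\otimes r}$ are orthogonal, so it has $H^3$ norm $o(\sqrt d)$. Apply Fact B.2. ∎

### E.3 Traceless Changes of Covariance

**Lemma E.4.** Let $g$ be symmetric in $x_1,\dots,x_n$. Let $\Delta$ be a symmetric matrix with trace zero and absolute row sums $O(1)$. Then

$$\sum_{j,k}\Delta_{jk}\,\mathbb E[\partial_j\partial_kg]=o(\sqrt d)\|g\|.$$

*Proof.* Lemma E.3 handles the terms with $j\ne k$, and Fact B.2 handles $j=k=d$. It remains to bound $\sum_{j\le n}\Delta_{jj}\mathbb E[\partial_j^2g]$.

Fix $R$ and insert (9) with $I=[n]$. By (10) and Fact B.2, the terms containing $\omega_j$ contribute

$$O\big(\sqrt d\,\Pr[|x_1|>R]^{1/4}+1\big)\|g\|. \tag{11}$$

The remaining part is

$$\frac1{\eta_0n}\sum_{j,k\le n}\Delta_{jj}\,\mathbb E[\eta_{jk}\,\partial_j^2g],\qquad \eta_{jk}:=\eta(x_j)\eta(x_k). \tag{12}$$

For $j\ne k$, consider the reflection

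$$\Theta x=x+(x_k-x_j)\frac{C(\mathbf e_j-\mathbf e_k)}{1-C_{jk}} .$$

It negates $x_j-x_k$ and fixes the component of $x$ that is independent of $x_j-x_k$. Hence it preserves the law of $x$. It also exchanges the values $x_j$ and $x_k$, because $C_{jj}=C_{kk}=1$. Therefore $\Pi_{jk}\Theta x=x+(x_k-x_j)h^{jk}$, where

$$h^{jk}_j=h^{jk}_k=0,\qquad |h_i^{jk}|\le\kappa(|C_{ij}|+|C_{ik}|). \tag{13}$$

Here we used $1-C_{jk}\ge1/\kappa$. Invariance under $\Theta$ and the symmetry of $g$ give

$$\begin{aligned}\mathbb E[\eta_{jk}\partial_j^2g]&=\mathbb E\big[\eta_{jk}\,(\partial_k^2g)(x+(x_k-x_j)h^{jk})\big]\\&=\mathbb E[\eta_{jk}\partial_k^2g]+\sum_{i\ne k}h_i^{jk}\,\mathbb E[v_{jk}\,\partial_i\partial_k^2g]\end{aligned} \tag{14}$$

with $v_{jk}$ tame. For the second step, differentiate along $x+t(x_k-x_j)h^{jk}$, apply Lemma E.1 to $(x_k-x_j)\eta_{jk}$ for each $t\in[0,1]$, and integrate in $t$. Equation (14) also holds for $j=k$, with $h^{jj}=0$.

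Substitute (14) into (12). The first terms sum to

$$\sum_{k\le n}\mathbb E[\zeta\,\eta(x_k)\,\partial_k^2g],\qquad \zeta=\frac1{\eta_0n}\sum_{j\le n}\Delta_{jj}\eta(x_j).$$

Since $\Delta$ has trace zero, $\mathbb E\zeta=-\Delta_{dd}/n$. So $\sqrt d\,\zeta$ is tame by (8), and this sum is $O(\|g\|)$ by Fact B.2.

By (13), the second terms form a sum covered by Lemma E.3, with $r=2$ and $b_{ik}=1/d+|C_{ik}|$. Hence (12) is $o(\sqrt d)\|g\|$ for each fixed $R$. Let $d\to\infty$, and then let $R\to\infty$ in (11). ∎

## F The Exact Cost and Generalization

**Theorem F.1.** Fix $\kappa$. As $d\to\infty$, uniformly over short-memory windows:

- Part 1. $\inf_{f\in\mathcal F_1}\|f-x_d\|^2\le2\nu/d+O(d^{-3/2})$, already for two heads.
- Part 2. Every $f\in\mathcal F_1$ satisfies $\|f-x_d\|^2\ge(2\nu-o(1))/d$.
- Part 3. If $\|f-x_d\|^2\le(2\nu+o(1))/d$, then $\|f-x_d\hat\sigma^2\|^2=o(1/d)$.

*Proof.* Put $Q=|x|^2-d$, so that $\|Q\|^2=2\nu d$. Write $x=x_dc+x'$, where $c=C\mathbf e_d$ and $x'$ is independent of $x_d$. Then

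$$Q=(|x'|^2-\mathbb E|x'|^2)+(x_d^2-1)|c|^2+2x_d\langle c,x'\rangle .$$

The last two terms have bounded moments. Hence, for each fixed $\psi$ of polynomial growth,

$$\|\psi(x_d)Q\|=\|\psi(x_d)\|\sqrt{2\nu d}+O(1). \tag{15}$$

**Proof of Part 1.** A difference quotient in (2) has two heads and is bounded by $|x_d|\max_kx_k^2$. It therefore converges in $L^2$ to $f^*=x_d\hat\sigma^2$. We have

$$f^*-x_d=x_dQ/d-x_d\bar x^2,\qquad \|x_d\bar x^2\|=O(1/d).$$

Apply (15) with $\psi(t)=t$.

**Proof of Part 2.** Let $\Phi_0=\partial_q\Phi$, evaluated at $q=x_d$. Then $\partial_df=\Phi_0+\Phi_d$. Differentiating (S) at $s=1$ gives $\sum_kx_k\Phi_k=f+x_d\Phi_0$. Eliminating $\Phi_0$ and substituting $f=x_d+e$, we obtain

$$2x_d=\langle x,\nabla e\rangle-2x_d\partial_de-e+2x_d\Phi_d .$$

Fix $\psi\in C_c^\infty(\mathbb R)$ and put $g=\psi(x_d)e$, which is symmetric in $x_1,\dots,x_n$. Multiply the last identity by $\psi(x_d)$ and take expectations. Note that $\psi\langle x,\nabla e\rangle=\langle x,\nabla g\rangle-x_d\psi'e$. Fact B.2 and Lemma D.1 then give

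$$2\mathbb E[x_d\psi(x_d)]=\mathbb E\langle x,\nabla g\rangle+O(d^{1/4})\|e\|. \tag{16}$$

Gaussian integration by parts gives

$$\mathbb E\langle x,\nabla g\rangle=\operatorname{tr}(C\,\mathbb E\nabla^2g),\qquad \mathbb E[gQ]=\operatorname{tr}(C^2\,\mathbb E\nabla^2g).$$

The matrix $\Delta=C-C^2/\nu$ has trace zero and absolute row sums at most $\kappa+\kappa^2$. By Lemma E.4,

$$\mathbb E\langle x,\nabla g\rangle=\nu^{-1}\mathbb E[e\,\psi(x_d)Q]+o(\sqrt d)\|e\|.$$

Combining this with (15), (16) and Cauchy–Schwarz,

$$2\mathbb E[x_d\psi(x_d)]\le\big(\|\psi(x_d)\|\sqrt{2/\nu}+o(1)\big)\sqrt d\,\|e\|.$$

The ratio $\mathbb E[x_d\psi(x_d)]/\|\psi(x_d)\|$ does not depend on $d$, and it can be made arbitrarily close to $1$ by the choice of $\psi$. Hence $d\|e\|^2\ge2\nu-o(1)$.

**Proof of Part 3.** Part 2 extends to the $L^2$ closure of $\mathcal F_1$, which contains $(f+f^*)/2$. By the parallelogram law,

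$$\|f-f^*\|^2=2\|f-x_d\|^2+2\|f^*-x_d\|^2-4\big\|\tfrac12(f+f^*)-x_d\big\|^2=o(1/d).\qquad∎$$

**Proof of Corollary 6.2.** The windows have short memory with a fixed $\kappa$. For $f\in\mathcal F_1$, put $g=f-\rho x_d$ and $y'=y-\rho x_d$. Then $\operatorname{Cov}(y',x_d)=0$, and the other covariances have bounded absolute sum. Integration by parts, Lemma E.2 with $v=1$, and Fact B.2 give

$$\mathbb E[y'g]=\sum_{j\le n}\operatorname{Cov}(y',x_j)\,\mathbb E[\partial_jg]=o(1)\|g\|.$$

Therefore, uniformly in $f$,

$$\mathbb E(f-y)^2=1-\rho^2+\|g\|^2+o(1)\|g\|.$$

By Theorem F.1, the infimum tends to $1-\rho^2$. It follows that $\|f_d-\rho x_d\|\to0$. Theorem C.2 now gives $f_d(sx)-s^3\rho x_d\to0$ in probability.

The law of $(x_d,y)$ does not depend on $d$. By Fatou's lemma, the lower limit of the risk is at least

$$s^2\,\mathbb E(s^2\rho x_d-y)^2=s^2\big[1-\rho^2+\rho^2(s^2-1)^2\big].\qquad∎$$

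## G Query Bias

**Theorem G.1.** Suppose the following:

- $d\ge2$ and $\mathbb E|x|^6<\infty$.
- The first coordinates $z_1,\dots,z_d$ of the tokens almost surely have a unique maximum.
- $\mathcal G$ is the $L^2$ closure of the class in Definition 4.3, with $W_rq$ replaced by $W_rq+c_r$ for arbitrary $c_r\in\mathbb R^p$.

Then $x_d\in\mathcal G$.

*Proof.* Let $M(t)=\langle\mathsf{softmax}(tz),z\rangle$, so that $0\le M'(t)\le|x|^2$. The head with $W=w\,\mathbf e_1\mathbf e_i^\top$, $c=t\mathbf e_1$ and $V=\mathbf e_i\mathbf e_1^\top$ outputs $M(t+wx_{d,i})\mathbf e_i$.

Take difference quotients at $w=0$, sum over $i$, and then take Riemann sums in $t$. Dominated convergence shows that, for every $T>0$,

$$x_d\int_0^TtM'(t)\,\mathrm dt\in\mathcal G.$$

We now use the classical relation between heat capacity and entropy. Let $H_T$ be the Shannon entropy of $\mathsf{softmax}(Tz)$. Integration by parts gives

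$$\int_0^TtM'(t)\,\mathrm dt=TM(T)-\log\sum_ke^{Tz_k}+\log d=\log d-H_T .$$

We have $0\le H_T\le\log d$. Since the maximum is unique, $H_T\to0$ almost surely as $T\to\infty$. Dominated convergence gives $x_d\log d\in\mathcal G$, and hence $x_d\in\mathcal G$. ∎
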